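\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf Pure and mixed Gaussian quantum states from passive Hamiltonians and local dissipative processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
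We determine which zero-mean Gaussian states, pure or mixed, are the steady state of a strictly stable oscillator network with a passive Hamiltonian and on-site linear dissipation. The interaction graph is unrestricted, and the couplings may be real or complex. When only one site is open to the environment, we parametrize all these states explicitly, extending the known parametrizations of the pure ones, and we find all attainable symplectic spectra. For any number of open sites, we give a necessary and sufficient criterion made of linear equations and two counting conditions. For a pure target state, it yields an explicit description and the least number of open sites needed when auxiliary modes are allowed.
\end{abstract}

\section{Introduction}
In reservoir engineering, a quantum state is prepared as the attractor of a master equation
\begin{align}\label{MME}
\frac{d}{dt}\hat{\rho}=-i[\hat{H},\hat{\rho}]+\sum_{j=1}^{K}\Big(\hat{c}_{j}\hat{\rho}\hat{c}_{j}^{*}-\tfrac12\hat{c}_{j}^{*}\hat{c}_{j}\hat{\rho}-\tfrac12\hat{\rho}\hat{c}_{j}^{*}\hat{c}_{j}\Big).
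\end{align}
A quadratic Hamiltonian $\hat H$ and linear Lindblad operators $\hat c_j$ suffice for every pure Gaussian state~\cite{KY12}. It is natural to ask what remains possible when $\hat H$ conserves the particle number and each $\hat c_j$ acts on one site.

Ma, Woolley, Petersen and Yamamoto~\cite{MWPY16} parametrized the \emph{pure} states obtained with real couplings and one such Lindblad operator. Chains were studied in~\cite{ZLV15,MWPY17}, and chains with a two-mode reservoir in~\cite{MW19}. Yanay and Clerk~\cite{YC18} showed that a chiral symmetry of $\hat H$ makes the steady state pure. Zippilli and Vitali~\cite{ZV21} allowed complex couplings, proved that this symmetry is necessary, and identified the resulting pure states as passive transforms of equally squeezed modes.

Without the symmetry, the steady state is mixed even for a pure squeezed reservoir, and less is known. A two-mode case is solved in~\cite[Appendix B]{YC18}. Levitt and Gu\c{t}\u{a}~\cite{LG17} split a stationary state into pure and mixed parts for the purpose of system identification. Rudnicki and Gneiting~\cite{RG18} gave conditions for a Gaussian state to be stationary under some quadratic Hamiltonian, which need not be passive.

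We remove the purity assumption from the main theorems of~\cite{MWPY16} and~\cite{ZV21}. Theorems~\ref{thm1} and~\ref{thm2} describe all steady states of strictly stable systems with one open site. The pure states of those papers are the case $d=1$, $t_1=0$ of our parameters. We then remove the restriction to one open site. Theorem~\ref{thm3} is an exact criterion for any number of open sites, and Theorem~\ref{thm4} makes it explicit for pure states.

The normal form in Theorem~\ref{thm1}, with Cauchy-type couplings between tridiagonal blocks, is an analogue of Ober's canonical form for balanced realizations~\cite{O87}. Reading a Lyapunov equation in a basis of singular vectors is a standard step there and in the inverse spectral theory of Hankel operators~\cite{MPT95,GP22}. Using a chain to carry the action of a reservoir to further modes follows~\cite{ZLV15,ZV21}.

\textit{Notation.} For a matrix $A$, the symbols $\overline{A}$, $A^{\top}$ and $A^{\dagger}$ stand for its entrywise conjugate, transpose and conjugate transpose. A star marks the adjoint of an operator. The standard basis of $\bC^N$ is $e_1,\dots,e_N$, and $\bF$ is either $\bR$ or $\bC$. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. A pair $(R,b)$ is \emph{controllable} if $b,Rb,R^2b,\dots$ span the whole space. A \emph{Jacobi matrix} is real, symmetric and tridiagonal, with positive entries next to the diagonal.

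\section{Preliminaries}
Let $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$, $1\le j\le N$, be the annihilation operators of $N$ modes. All states below are Gaussian with zero mean. We identify such a state with its pair of moment matrices
\[
\cN_{jk}=\langle \hat a_k^{*}\hat a_j\rangle,\qquad \cM_{jk}=\langle \hat a_j\hat a_k\rangle .
\]
They satisfy $\cN=\cN^\dagger\ge0$ and $\cM=\cM^\top$. A passive transformation is given by a unitary matrix $U$ and sends $(\cN,\cM)$ to $(U\cN U^\dagger,U\cM U^\top)$. It preserves the symplectic eigenvalues of the covariance matrix. For one mode, the symplectic eigenvalue is $\nu=\sqrt{(\cN+\frac12)^2-|\cM|^2}$. A state is pure exactly when all its symplectic eigenvalues equal $\frac12$.

A pure state is also described by its graph matrix $Z=X+iY$, where $X$ and $Y$ are real symmetric and $Y>0$~\cite{MFL11}. It is the state annihilated by the entries of $\hat p-Z\hat q$. A real orthogonal $U$ sends $Z$ to $UZU^\top$, and $U=iI$ sends $Z$ to $-Z^{-1}$. We use three known results.

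\begin{lem}\label{known}
(i) (Takagi~\cite{HJ12}.) Every complex symmetric matrix equals $U\diag[s_1,\dots,s_N]U^\top$ with $U$ unitary and all $s_j\ge0$.

(ii) (Bloch--Messiah~\cite{B05}.) For a pure state, $\bC^N$ has an orthonormal basis of vectors $w$ with $\cN w=(\sinh^2\alpha) w$ and $\cM\overline w=(\cosh\alpha\sinh\alpha) w$. The numbers $\alpha=\alpha(w)\ge0$ are the \emph{squeezing parameters}.

(iii) (Werner--Wolf~\cite{WW01}.) A Gaussian state is separable between mode $\ell$ and the other modes if and only if its partial transpose is positive. With $E=e_\ell e_\ell^\top$, this condition reads
\[
\begin{bmatrix}\cN+I-E&\cM\\ \overline{\cM}&\overline{\cN}+E\end{bmatrix}\ge0 .
\]
\end{lem}

\section{Constraints}
We impose two constraints on~\eqref{MME}.
\begin{enumerate}
\item The Hamiltonian is passive: $\hat H=\sum_{j,k}R_{jk}\hat a_j^*\hat a_k$ with $R=R^\dagger\in\bF^{N\times N}$.
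\item Each Lindblad operator acts on one site: $\hat c=u\hat a_\ell+v\hat a_\ell^*$, where $\ell$ and $(u,v)\in\bC^2\setminus\{0\}$ depend on $\hat c$.
\end{enumerate}
A site is \emph{open} if some Lindblad operator acts on it. We write $\cS\neq\emptyset$ for the set of open sites. Let $\Gamma$, $D$ and $\Xi$ be the diagonal matrices with entries
\[
\Gamma_{\ell\ell}=\sum(|u|^2-|v|^2),\qquad D_{\ell\ell}=\sum|v|^2,\qquad \Xi_{\ell\ell}=-\sum\overline uv,
\]
where each sum runs over the Lindblad operators at site $\ell$. Put $A=-iR-\frac12\Gamma$. By~\eqref{MME}, the means obey $\frac{d}{dt}\langle\hat a\rangle=A\langle \hat a\rangle$, and the time derivatives of $\cN$ and $\cM$ are the left-hand sides of
\begin{align}
A\cN+\cN A^\dagger+D&=0,\label{eqN}\\
A\cM+\cM A^\top+\Xi&=0.\label{eqM}
\end{align}
The system \emph{generates} the state $(\cN,\cM)$ if it is strictly stable, that is, $A$ is Hurwitz, and \eqref{eqN} and~\eqref{eqM} hold.

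\begin{rmk}
The systems of~\cite{MWPY16} are those with $\bF=\bR$ and $K=1$. That paper sorts them into unstable systems, systems with a mixed steady state and systems with a pure steady state, and treats the last group. The theorem of~\cite{ZV21} concerns the last group for $\bF=\bC$ and $K=1$.
\end{rmk}

\begin{rmk}\label{onesite}
Let $\cS=\{\ell\}$. Since $\re\tr A=-\frac12\Gamma_{\ell\ell}$, stability requires $\Gamma_{\ell\ell}>0$. We choose the unit of time so that $\Gamma_{\ell\ell}=1$. The reservoir is then described by $n=D_{\ell\ell}$ and $m=\Xi_{\ell\ell}$. The possible values are $n\ge0$ and $|m|^2\le n(n+1)$, with equality when $K=1$. Because $A+A^\dagger=-e_\ell e_\ell^\top$, a strictly stable system generates the state $(nI,mS)$, where $S=S^\top$ is the unique solution of
\begin{align}\label{eqS}
AS+SA^\top+e_\ell e_\ell^\top=0,\qquad A=-iR-\tfrac12e_\ell e_\ell^\top .
\end{align}
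The problem for one open site is to find the matrices $S$ that occur.
\end{rmk}

\section{Parametrization}
All proofs for this section are collected in the Appendix.

\subsection{One open site}
A \emph{parameter set} consists of an integer $d\ge1$ and
\begin{itemize}
\item real numbers $t_1,\dots,t_d$ with $|t_1|<\dots<|t_d|$;
\item positive numbers $\beta_1,\dots,\beta_d$ with $\sum_j\beta_j^2=1$;
\item positive integers $N_1,\dots,N_d$ with $\sum_jN_j=N$;
\item positive numbers $g_{jk}$, for $1\le j\le d$ and $1\le k<N_j$.
\end{itemize}
Relabel the standard basis of $\bC^N$, in lexicographic order, as $f_{jk}$ with $1\le j\le d$ and $0\le k<N_j$. Define
\begin{gather}
\lambda_j=\frac1{1+it_j},\qquad \Lambda=\sum_{j,k}(-1)^k\lambda_jf_{jk}f_{jk}^\top,\qquad b=\sum_j\beta_jf_{j0},\notag\\
r_{jj}=\frac{t_j}{2},\qquad r_{jl}=\frac{2t_jt_l+i(t_l-t_j)}{2(t_j+t_l)}\quad(j\ne l),\label{rjl}\\
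\tilde R=\sum_{j,l}r_{jl}\beta_j\beta_lf_{j0}f_{l0}^\top+\sum_{j}\sum_{k=1}^{N_j-1}g_{jk}\big(f_{j,k-1}f_{jk}^\top+f_{jk}f_{j,k-1}^\top\big).\label{Rt}
\end{gather}
The Hermitian matrix $\tilde R$ describes $d$ chains whose first sites are coupled to one another.

\begin{lem}\label{data}
For every parameter set, the matrix $\tilde A=-i\tilde R-\frac12bb^\top$ satisfies $\tilde A\Lambda+\Lambda\tilde A^\top+bb^\top=0$, and $(\tilde R,b)$ is controllable.
\end{lem}

Hence the Gram--Schmidt process applied to $b,\tilde Rb,\dots,\tilde R^{N-1}b$ gives the columns of a unitary matrix $W$. This is the Lanczos tridiagonalization: $W^\dagger\tilde RW$ is a Jacobi matrix, and $W^\dagger b=e_1$.

\begin{thm}\label{thm1}
Let $\cS=\{\ell\}$, with a reservoir $(n,m)$ as in Remark~\ref{onesite}.
\begin{itemize}
\item For $\bF=\bC$, a state, pure or mixed, can be generated if and only if
\begin{align}\label{param}
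\cN=nI,\qquad \cM=m\,U\Lambda U^\top
\end{align}
for some parameter set and some unitary matrix $U$ with $Ub=e_\ell$.
\item For $\bF=\bR$, it can be generated if and only if~\eqref{param} holds for some parameter set with $U=QW^\dagger$, where $Q$ is real orthogonal and $Qe_1=e_\ell$.
\end{itemize}
In each case, the Hamiltonians that generate the state are exactly those with $R=U\tilde RU^\dagger$ for such a representation.
\end{thm}

\begin{rmk}
The state~\eqref{param} has the symplectic eigenvalues
\begin{align}\label{nu}
\nu_j=\sqrt{\Big(n+\frac12\Big)^2-\frac{|m|^2}{1+t_j^2}},\qquad\text{each repeated $N_j$ times.}
\end{align}
Let $K=1$ and $m\ne0$. The state is then pure exactly when $d=1$ and $t_1=0$. In that case $\Lambda=\diag[1,-1,1,\dots]$ and $W=I$. For $\bF=\bC$, we obtain the equally squeezed states of~\cite{ZV21}. For $\bF=\bR$, we obtain $Z=Q\diag[z,-1/z,z,\dots]Q^\top$, where $z$ is the graph matrix of the one-mode state $(n,m)$. This is the main theorem of~\cite{MWPY16}, whose $2\times2$ blocks are orthogonally similar to $\diag[z,-1/z]$.
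\end{rmk}

The next statement turns the parametrization into a test on a given state.

\begin{thm}\label{thm2}
Let $\cS=\{\ell\}$ and $m\ne0$. Given a state, put $S=\cM/m$, and let $b_1,\dots,b_d$ be the orthogonal projections of $e_\ell$ onto the distinct eigenspaces of $SS^\dagger$, in order of decreasing eigenvalue. The state can be generated with $\bF=\bC$ if and only if $\cN=nI$ and, for every $j$,
\begin{align}\label{circle}
b_j\ne0,\qquad S\overline{b_j}=\frac{b_j}{1+it_j}\quad\text{for some }t_j\in\bR .
\end{align}
If these conditions hold and $d=N$, the generating Hamiltonian is unique and is given by $R=\sum_{j,l}r_{jl}b_jb_l^\dagger$. The state can then be generated with $\bF=\bR$ if and only if this matrix is real.
\end{thm}

\begin{rmk}
The multipliers in~\eqref{circle} fill the circle $|\lambda-\frac12|=\frac12$ except for the origin. Pure states use only the point $\lambda=1$. The real matrices $R$ for which $A$ is Hurwitz and $d=N$ form a nonempty open set, on which $R\mapsto S$ is one-to-one. For a fixed reservoir with $K=1$ and $m\ne0$, the systems of~\cite{MWPY16} thus generate a family of states with $N(N+1)/2$ parameters. The pure states form a Grassmannian of dimension $\lfloor N/2\rfloor\lfloor (N-1)/2\rfloor$.
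\end{rmk}

\begin{cor}\label{cor1}
Let $\cS=\{1\}$ and $m\neq0$. A list of $N$ positive numbers is the symplectic spectrum of a generated state if and only if every entry $\nu$ satisfies
\[
(n+\tfrac12)^2-|m|^2\le\nu^2<(n+\tfrac12)^2 .
\]
Every such list is attained by a chain, that is, by a Jacobi matrix $R$. More precisely, $R=W^\dagger\tilde RW$ defines a bijection from parameter sets to Jacobi matrices. If the list has $d'$ distinct entries above the lower bound, the chains that attain it form $2^{d'}$ families with $N-1$ parameters each.
\end{cor}

In a pure steady state, the open site is never entangled with the others~\cite{MWPY16}. In a mixed steady state it can be.

\begin{cor}\label{cor2}
Let $K=1$ and $n>0$. In the state~\eqref{param}, the open site is entangled with the rest of the network if and only if $d\ge2$ and either $t_1=0$ or
\begin{align}\label{ent}
\sum_j\frac{\beta_j^2}{t_j^2}-\Big(\sum_j\frac{\beta_j^2}{t_j}\Big)^2>n(n+1).
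\end{align}
\end{cor}

\subsection{Any number of open sites}
Fix $\bF$. Two states are \emph{equivalent} if they are related by a passive transformation with entries in $\bF$. A \emph{factor} of a state $(\cN,\cM)$ is a subspace $\cF\subseteq\bC^N$ that has a basis in $\bF^N$ and is invariant under $\xi\mapsto\cN\xi$ and $\xi\mapsto\cM\overline\xi$. If the columns of $B$ are an orthonormal basis of this kind, then $\cF$ \emph{carries} the state $(B^\dagger\cN B,B^\dagger\cM\overline B)$, which is defined up to equivalence. Splitting $\bC^N$ into orthogonal factors amounts to writing the state as a tensor product after a passive transformation over $\bF$.

A state is \emph{prime} if its only factors are $0$ and the whole space. Every state splits into primes, uniquely up to order and equivalence (Lemma~\ref{module}). For a prime $\pi=(\cN',\cM')$, put $\pi^\circ=(\cN',-\cM')$. This is $\pi$ with every mode rotated by a quarter turn in phase space. For $\bF=\bC$, it is equivalent to $\pi$.

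The \emph{core} $\cK$ is the smallest factor that contains $e_\ell$ for all $\ell\in\cS$. We write $\mu(\pi)$ for the number of times $\pi$ occurs in the whole state, and $\mu_0(\pi)$ for the number of times it occurs in the core.

\begin{thm}\label{thm3}
Fix $\bF$ and any Lindblad operators that satisfy constraint 2. A state, pure or mixed, is generated by some Hamiltonian that satisfies constraint 1 if and only if the following hold.
\begin{itemize}
\item[(a)] Equations~\eqref{eqN} and~\eqref{eqM}, which are linear equations for $R$, have a solution $R=R^\dagger\in\bF^{N\times N}$.
\item[(b)] If $\mu(\pi)>0$ for a prime $\pi$, then $\mu_0(\pi)+\mu_0(\pi^\circ)>0$.
\item[(c)] For every prime $\pi$, we have $\mu(\pi)-\mu(\pi^\circ)\le\mu_0(\pi)$.
\end{itemize}
\end{thm}

\begin{rmk}
No stability requirement is placed on the solution in (a). Stability is decided by (b) and (c), which depend only on the state and on $\cS$, and the proof builds a stabilizing $R$ from any solution. Condition (c) always holds for $\bF=\bC$. For mixed states with several open sites, we do not solve (a) in closed form. For pure states, all three conditions become explicit.
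\end{rmk}

\begin{thm}\label{thm4}
Consider a pure state with graph matrix $Z=X+iY$. Let $\mu(z)$ be the multiplicity of $z$ as an eigenvalue of $Z$.

(i) Fix $\cS$, and let the Lindblad operators on $\cS$ be free.
\begin{itemize}
\item For $\bF=\bC$, the state can be generated if and only if $Ze_\ell=z_\ell e_\ell$ for some numbers $z_\ell$, $\ell\in\cS$, and every squeezing parameter of the state is that of one of the one-mode states $z_\ell$.
\item For $\bF=\bR$, it can be generated if and only if $Ze_\ell=z_\ell e_\ell$ for $\ell\in\cS$, $XY=YX$, and every eigenvalue $z$ of $Z$ satisfies
\[
z\in\bigcup_{\ell\in\cS}\{z_\ell,-1/z_\ell\},\qquad \mu(z)-\mu(-1/z)\le\#\{\ell\in\cS: z_\ell=z\}.
\]
\end{itemize}

(ii) Allow any finite number of auxiliary modes. Require only that the given state be the reduced state, on the original modes, of a generated state, which may be mixed.
\begin{itemize}
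\item For $\bF=\bC$, this is always possible. The least number of open sites is the number of distinct squeezing parameters of the state.
\item For $\bF=\bR$, this is possible if and only if $XY=YX$. The least number of open sites is then the number of distinct sets $\{z,-1/z\}$ with $z$ an eigenvalue of $Z$.
\end{itemize}
\end{thm}

\section{Example}
Take $N=2$, $\bF=\bR$ and the single Lindblad operator $\hat c=\cosh(\alpha)\hat a_1+\sinh(\alpha)\hat a_1^*$, with $\alpha>0$. Then $n=\sinh^2\alpha$ and $m=-\cosh\alpha\sinh\alpha$. Every pure steady state in this setting is a product state~\cite{MWPY16}. Choose $d=2$, $t_1=0$, $t_2=1$ and $\beta_1=\beta_2=1/\sqrt2$. We find
\[
\Lambda=\diag\Big[1,\frac{1-i}{2}\Big],\qquad
\tilde R=\frac14\begin{bmatrix}0&i\\-i&1\end{bmatrix},\qquad
W=\frac1{\sqrt2}\begin{bmatrix}1&\omega\\1&-\omega\end{bmatrix},\qquad\omega=\frac{-1+2i}{\sqrt5}.
\]
With $Q=I$, Theorem~\ref{thm1} gives
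\[
R=\frac18\begin{bmatrix}1&\sqrt5\\ \sqrt5&1\end{bmatrix},\qquad
S=\frac14\begin{bmatrix}3-i&(1-3i)/\sqrt5\\ (1-3i)/\sqrt5&-1+3i\end{bmatrix},
\]
and substitution confirms~\eqref{eqS}. The symplectic eigenvalues are $\frac12$ and $\sqrt{\frac14+\frac12n(n+1)}$. By Corollary~\ref{cor2}, the two oscillators are entangled for every $\alpha>0$.

To illustrate Theorem~\ref{thm4}, take the cluster state $Z=X+i\epsilon I_3$, where $\epsilon>0$ and $X$ is the adjacency matrix of a path on three vertices. The eigenvalues of $Z$ are $i\epsilon$ and $\pm\sqrt2+i\epsilon$, and they give three distinct sets $\{z,-1/z\}$. The squeezing parameter of a one-mode state $z$ satisfies $\cosh2\alpha=(1+|z|^2)/(2\im z)$, so there are two distinct squeezing parameters. With auxiliary modes, this state needs exactly three open sites for real couplings and exactly two for complex couplings.

\section{Conclusion}
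For a passive Hamiltonian and one open site, we have parametrized all Gaussian steady states of strictly stable systems, together with all Hamiltonians that generate them. For several open sites, we have reduced the existence of a generating Hamiltonian to linear equations and a count of prime factors. For pure states, the count gives the exact number of open sites required. We have not addressed convergence rates or prescribed interaction graphs other than the chain of Corollary~\ref{cor1}.

\section{Appendix}
We begin with three auxiliary lemmas.

\begin{lem}\label{krylov}
Let $R=R^\dagger$, and let $\cN\ge0$ satisfy~\eqref{eqN}. Let $\cU$ be the span of the vectors $R^ke_\ell$ with $k\ge0$ and $\ell\in\cS$.

(i) $A$ is Hurwitz if and only if $\cU=\bC^N$.

(ii) If also $\cM=\cM^\top$ satisfies~\eqref{eqM}, then $\cU$ is invariant under $\xi\mapsto\cN\xi$ and $\xi\mapsto\cM\overline\xi$.
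\end{lem}

\begin{proof}
With respect to $\cU\oplus\cU^\perp$, we have $A=\diag[A_1,-iR_2]$ with $R_2$ Hermitian. Let $w\in\cU$ be nonzero with $A^\dagger w=\sigma w$. From~\eqref{eqN} and $A+A^\dagger=-\Gamma$,
\[
2\re(\sigma)\,w^\dagger(\cN+\tfrac12I)w=-\sum_{\ell\in\cS}(D_{\ell\ell}+\tfrac12\Gamma_{\ell\ell})|w_\ell|^2 .
\]
Each coefficient $D_{\ell\ell}+\frac12\Gamma_{\ell\ell}=\frac12\sum(|u|^2+|v|^2)$ is positive. If $w_\ell=0$ for all $\ell\in\cS$, then $w$ is an eigenvector of $R$ orthogonal to these $e_\ell$, so $w\perp\cU$, which is impossible. Hence $\re\sigma<0$, and $A_1$ is Hurwitz. The spectrum of $-iR_2$ is imaginary, so (i) follows.

After a passive transformation adapted to $\cU\oplus\cU^\perp$, the matrices $D$ and $\Xi$ vanish outside the first diagonal block. The off-diagonal blocks of~\eqref{eqN} and~\eqref{eqM} become
\[
A_1\cN_{12}=\cN_{12}(-iR_2),\qquad A_1\cM_{12}=\cM_{12}(iR_2^\top).
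\]
In each equation, the two coefficient matrices have disjoint spectra. So $\cN_{12}=\cM_{12}=0$, which proves (ii).
\end{proof}

Call a matrix $T\in\bF^{N\times N}$ \emph{chiral} for the state $(\cN,\cM)$ if
\begin{align}\label{chiral}
T\cN=\cN T,\qquad T\cM=-\cM\overline T .
\end{align}
For Hermitian $T$, these are the homogeneous versions of~\eqref{eqN} and~\eqref{eqM}, viewed as equations for $R$.

\begin{lem}\label{module}
(i) The orthogonal complement of a factor is a factor. Every factor $\cF$ is an orthogonal sum of factors that carry primes, and the number $\mu_\cF(\pi)$ of summands that carry $\pi$ does not depend on the decomposition.

(ii) If $T$ is chiral, then so is $T^\dagger$. Moreover, $T\cF$ is a factor for every factor $\cF$, and $\mu_{T\cF}(\pi)\le\mu_\cF(\pi^\circ)$.
\end{lem}

\begin{proof}
View $\bC^N$ as a module over a free real algebra whose generators act by $\xi\mapsto i\xi$, $\xi\mapsto\cN\xi$, $\xi\mapsto\cM\overline\xi$ and, if $\bF=\bR$, also $\xi\mapsto\overline\xi$. The submodules are the factors. Each generator is symmetric or skew-symmetric for the inner product $\re(\xi^\dagger\xi')$. So orthogonal complements of submodules are submodules, and adjoints of homomorphisms between such modules are homomorphisms. In particular, if $J$ is an isomorphism, then $J(J^\dagger J)^{-1/2}$ is a unitary isomorphism. Thus two modules are isomorphic exactly when their states are equivalent, and (i) follows from the Jordan--H\"older theorem.

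A chiral matrix is the same thing as a homomorphism from the module of $(\cN,-\cM)$ to that of $(\cN,\cM)$, or in the reverse direction. Hence $T^\dagger$ is chiral, and $T\cF$ is a submodule isomorphic to a quotient of $\cF$ with $\cM$ replaced by $-\cM$. This gives (ii).
\end{proof}

\begin{lem}\label{pure}
Let a state satisfy~\eqref{eqN} and~\eqref{eqM}, and let $P$ be the orthogonal projection onto a factor that carries a pure state. If $u\hat a_\ell+v\hat a_\ell^*$ is one of the Lindblad operators and $y=Pe_\ell\ne0$, then $|u|>|v|$ and
\[
\cN y=\frac{|v|^2}{|u|^2-|v|^2}\,y,\qquad \cM\overline y=\frac{-\overline uv}{|u|^2-|v|^2}\,y .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{known}(ii), the factor has an orthonormal basis of vectors $w$ with $\cN w=s^2w$ and $\cM\overline w=csw$, where $c=\cosh\alpha(w)$ and $s=\sinh\alpha(w)$. Put $\gamma=w^\dagger\Gamma w=-2\re(w^\dagger Aw)$. Equation~\eqref{eqN} gives $w^\dagger Dw=s^2\gamma$. Equation~\eqref{eqM} gives $2cs\,w^\dagger Aw+w^\dagger\Xi\overline w=0$, so $\re(w^\dagger\Xi\overline w)=cs\gamma$. Summing over all Lindblad operators, each with its own $\ell$, $u$ and $v$, we get
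\[
\sum|cv\overline{w_\ell}+suw_\ell|^2=c^2w^\dagger Dw+s^2w^\dagger(D+\Gamma)w-2cs\re(w^\dagger\Xi\overline w)=0 .
\]
So $cv\overline{w_\ell}=-suw_\ell$ for the given operator. For every basis vector with $w_\ell\ne0$, this forces $|u|>|v|$ and
\[
s^2=\frac{|v|^2}{|u|^2-|v|^2},\qquad csw_\ell=-c^2\frac vu\,\overline{w_\ell}=\frac{-\overline uv}{|u|^2-|v|^2}\,\overline{w_\ell}.
\]
The claim follows from $y=\sum_w\overline{w_\ell}\,w$.
\end{proof}

\subsection*{\textbf{Proof of Lemma~\ref{data}}}
\begin{proof}
Write $\tilde R=\tilde R_1+\tilde R_0$, following the two sums in~\eqref{Rt}. The matrix $-i\tilde R_1-\frac12bb^\top$ is supported on the span of the $f_{j0}$. By~\eqref{rjl}, its entries there are
\[
a_{jj}=-\frac{\beta_j^2(1+it_j)}2,\qquad a_{jl}=-\beta_j\beta_l\frac{t_j(1+it_l)}{t_j+t_l}\quad(j\ne l).
\]
Consequently,
\begin{align}\label{cauchy}
a_{jl}\lambda_l+\lambda_ja_{lj}=-\beta_j\beta_l\qquad\text{for all }j,l .
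\end{align}
The real symmetric matrix $\tilde R_0$ anticommutes with $\Lambda$. These two facts give the stated equation.

Choose a unitary $U$ with $Ub=e_\ell$. Then $R=U\tilde RU^\dagger$ and $S=U\Lambda U^\top$ satisfy~\eqref{eqS}. So $(I,S)$ satisfies~\eqref{eqN} and~\eqref{eqM} for the reservoir $n=m=1$. By Lemma~\ref{krylov}(ii), $\cU$ is invariant under $\xi\mapsto S\overline\xi$, and hence under its square $SS^\dagger$. Therefore the span $U^\dagger\cU$ of the vectors $\tilde R^kb$ is invariant under $\Lambda\Lambda^\dagger$. The numbers $|\lambda_j|$ are distinct and the $\beta_j$ are nonzero, so this span contains every $f_{j0}$. It then contains the range of $\tilde R_1$, and so it is invariant under $\tilde R_0$. Since $g_{jk}>0$, it contains every $f_{jk}$.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{thm1}}}
\begin{proof}
\emph{Necessity.} Let $R$ generate the state. By Remark~\ref{onesite}, the state is $(nI,mS)$ with $S$ given by~\eqref{eqS}. By Lemma~\ref{krylov}(i), the pair $(R,e_\ell)$ is controllable.

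By Lemma~\ref{known}(i), a passive transformation brings $S$ to the form $\diag[s_1I_{N_1},\dots,s_dI_{N_d}]$ with $s_1>\dots>s_d\ge0$. In the new coordinates, $e_\ell$ becomes a complex vector $e$ with blocks $b_1,\dots,b_d$, and~\eqref{eqS} becomes $AS+SA^\top+ee^\top=0$ with $A=-iR-\frac12ee^\dagger$. Since $R^\top=\overline R$, the $(j,l)$ block of this equation is
\begin{align}\label{block}
i\big(s_lR_{jl}+s_j\overline{R_{jl}}\big)=b_jb_l^\top-\tfrac12s_lb_jb_l^\dagger-\tfrac12s_j\overline{b_j}b_l^\top .
\end{align}
Suppose $b_j=0$. For $l\ne j$ we have $s_l\ne s_j$, so~\eqref{block} gives $R_{jl}=0$. The $j$th block is then an $R$-invariant subspace orthogonal to $e$, which contradicts controllability. Thus $b_j\neq0$. Also $s_j>0$, since otherwise~\eqref{block} with $l=j$ gives $b_jb_j^\top=0$.

For $l=j$, the left-hand side of~\eqref{block} is purely imaginary. Write $b_j=x+iy$ with $x$ and $y$ real. Taking real parts gives
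\[
(1-s_j)xx^\top=(1+s_j)yy^\top .
\]
So $y$ is a real multiple of $x$, and $b_j$ is $e^{i\theta}$ times a real vector. The same equation gives $\cos2\theta=s_j$. Putting $t_j=\tan2\theta$, we obtain
\[
s_j\overline{b_j}=\cos(2\theta)e^{-2i\theta}b_j=\lambda_jb_j .
\]
Since $s_j^2=1/(1+t_j^2)$, we have $|t_1|<\dots<|t_d|$.

Return to the original coordinates, where $b_j$ is the projection of $e_\ell$ onto the $j$th eigenspace of $SS^\dagger$. Put $\beta_j=\|b_j\|$, $w_{j0}=b_j/\beta_j$ and $\cC\xi=S\overline\xi$. We have shown that $\cC w_{j0}=\lambda_jw_{j0}$, or equivalently $w_{j0}^\dagger S=\lambda_jw_{j0}^\top$. Together with~\eqref{cauchy}, this shows that~\eqref{eqS} also holds, with the same $S$, when $R$ is replaced by
\[
R_1=\sum_{j,l}r_{jl}b_jb_l^\dagger .
\]
So $R_0=R-R_1$ satisfies $R_0S+S\overline{R_0}=0$, that is, $R_0\cC=-\cC R_0$. In particular, $R_0$ preserves the eigenspaces of $\cC^2=SS^\dagger$, and
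\[
\cC R_0^kw_{j0}=(-1)^k\lambda_jR_0^kw_{j0}.
\]
The symmetry of $S$ gives $\xi^\dagger\cC\xi'=\xi'^\dagger\cC\xi$. Taking $\xi=w_{j0}$ and $\xi'=R_0^kw_{j0}$, we find that the real number $w_{j0}^\dagger R_0^kw_{j0}$ vanishes for odd $k$.

Apply the Gram--Schmidt process to $w_{j0},R_0w_{j0},\dots$ until it stops, and call the resulting vectors $w_{j0},w_{j1},\dots$. Because the odd moments vanish, $w_{jk}$ is a real combination of the vectors $R_0^pw_{j0}$ with $p\equiv k\pmod 2$. Hence
\[
\cC w_{jk}=(-1)^k\lambda_jw_{jk},\qquad R_0w_{jk}=g_{jk}w_{j,k-1}+g_{j,k+1}w_{j,k+1},
\]
with positive coefficients $g_{jk}$, where terms beyond either end of the sequence are omitted. The span of all the $w_{jk}$ contains $e_\ell$ and is invariant under $R_0$ and $R_1$. By controllability, it is $\bC^N$, so the $j$th sequence has length $N_j$. The unitary matrix defined by $Uf_{jk}=w_{jk}$ satisfies
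\[
Ub=e_\ell,\qquad S=U\Lambda U^\top,\qquad R=U\tilde RU^\dagger .
\]
If $R$ is real, the Gram--Schmidt process applied to the real vectors $R^ke_\ell=U\tilde R^kb$ gives a real orthogonal matrix $Q$ with $Qe_1=e_\ell$. It also gives $UW$. Thus $U=QW^\dagger$.

\emph{Sufficiency.} Given a representation~\eqref{param}, put $R=U\tilde RU^\dagger$. By Lemma~\ref{data}, equations~\eqref{eqN} and~\eqref{eqM} hold and $(R,e_\ell)$ is controllable. By Lemma~\ref{krylov}(i), $A$ is Hurwitz. If $U=QW^\dagger$, then $Ub=e_\ell$, and $R=Q(W^\dagger\tilde RW)Q^\top$ is real.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{thm2}}}
\begin{proof}
\emph{Necessity.} In a representation~\eqref{param}, we have $b_j=\beta_jUf_{j0}$, which gives~\eqref{circle}.

\emph{Sufficiency.} Assume~\eqref{circle}, and put $\beta_j=\|b_j\|$ and $w_{j0}=b_j/\beta_j$. The map $\cC\xi=S\overline\xi$ commutes with $SS^\dagger=\cC^2$, and the $j$th eigenvalue of $SS^\dagger$ is $|\lambda_j|^2$. Since $b_j^\dagger\cC\xi=\lambda_j\xi^\dagger b_j$, the orthogonal complement of $b_j$ in the $j$th eigenspace is invariant under $\cC$. By Lemma~\ref{known}(i), it has an orthonormal basis with $\cC w=|\lambda_j|w$. Multiplying these vectors by phases gives $w_{j1},w_{j2},\dots$ with $\cC w_{jk}=(-1)^k\lambda_jw_{jk}$. Then~\eqref{param} holds with $Uf_{jk}=w_{jk}$ and any positive $g_{jk}$.

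If $d=N$, the second sum in~\eqref{Rt} is empty. So every representation gives $U\tilde RU^\dagger=\sum r_{jl}b_jb_l^\dagger$, and the remaining claims follow from the last sentence of Theorem~\ref{thm1}.
\end{proof}

\subsection*{\textbf{Proof of Corollary~\ref{cor1}}}
\begin{proof}
The range of spectra follows from~\eqref{nu}. For a Jacobi matrix $R$, the pair $(R,e_1)$ is controllable, so $A$ is Hurwitz by Lemma~\ref{krylov}(i) with $\cN=nI$. The necessity proof of Theorem~\ref{thm1} then gives $Q=I$ and $R=W^\dagger\tilde RW$. Conversely, $R$ determines $S$, and $S$ determines $d$, $N_j$, $b_j$, $\beta_j$ and $t_j$. These determine $R_0$, and hence the $g_{jk}$. So the map is a bijection.

By~\eqref{nu}, fixing the spectrum is the same as fixing $d$, the $N_j$ and the $|t_j|$. What remains free is the sign of each of the $d'$ nonzero $t_j$, the $d-1$ parameters of the $\beta_j$, and the $N-d$ numbers $g_{jk}$.
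\end{proof}

\subsection*{\textbf{Proof of Corollary~\ref{cor2}}}
\begin{proof}
If $d=1$, then $Se_\ell=\lambda_1e_\ell$, and the open site is uncorrelated with the others. Let $d\ge2$. In Lemma~\ref{known}(iii), the upper left block is positive definite, with inverse $(I+E/n)/(n+1)$. Since $|m|^2=n(n+1)$, its Schur complement is
\[
n(I-S^\dagger S)+E-S^\dagger ES .
\]
Evaluate this form at $\overline U\xi$. The coordinates of $\xi$ along $f_{jk}$ with $k\ge1$ contribute only nonnegative diagonal terms. Write $\xi_j$ for the coordinate along $f_{j0}$, and note that $1-|\lambda_j|^2=|1-\lambda_j|^2$. The state is therefore separable if and only if
\[
\Phi=n\sum_j|1-\lambda_j|^2|\xi_j|^2+\Big|\sum_j\beta_j\xi_j\Big|^2-\Big|\sum_j\beta_j\lambda_j\xi_j\Big|^2
\]
is nonnegative on $\bC^d$.

If $t_1=0$, the matrix of $\Phi$ has $(1,1)$ entry $0$ and $(1,2)$ entry $\beta_1\beta_2(1-\lambda_2)\ne0$. So $\Phi$ takes negative values.

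Otherwise, put $y_j=(1-\lambda_j)\xi_j$, so that $\xi_j=(1-i/t_j)y_j$ and $\lambda_j\xi_j=-iy_j/t_j$. Let $\beta=(\beta_j)$, and write the vector $(\beta_j/t_j)$ as $a\beta+\sigma\beta'$, with $a,\sigma$ real and $\beta'$ a real unit vector orthogonal to $\beta$. Then $\sigma^2$ is the left-hand side of~\eqref{ent}. With $y_\parallel=\beta^\top y$ and $y_\perp=\beta'^\top y$, we get
\[
\Phi=n\|y\|^2+|y_\parallel|^2+2\sigma\im(\overline{y_\parallel}\,y_\perp).
\]
This form is nonnegative if and only if $\sigma^2\le n(n+1)$.
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{thm3}}}
\begin{proof}
Let $\Pi\in\bF^{N\times N}$ be the orthogonal projection onto the core $\cK$. It satisfies $\Pi\cN=\cN\Pi$, $\Pi\cM=\cM\Pi^\top$ and $\Pi e_\ell=e_\ell$ for $\ell\in\cS$. Multiply~\eqref{eqN} by $\Pi$ on both sides, and multiply~\eqref{eqM} by $\Pi$ on the left and $\Pi^\top$ on the right. This shows that whenever $R$ is a solution in (a), so is $\Pi R\Pi$.

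\emph{Necessity.} Let $R$ generate the state. Then (a) holds, and $R_0=R-\Pi R\Pi$ is chiral, being a difference of two solutions. The subspaces
\[
\cK_k=\cK+R_0\cK+\dots+R_0^k\cK
\]
are factors. Their union contains the $e_\ell$, $\ell\in\cS$, and is invariant under $R_0$ and $\Pi R\Pi$. By Lemma~\ref{krylov}(i), it is $\bC^N$.

Let $\cL_0=\cK$, and let $\cL_{k+1}$ be the orthogonal complement of $\cK_k$ in $\cK_{k+1}$. Write $\mu_k=\mu_{\cL_k}$, so that $\mu=\sum_k\mu_k$. We have $\cK_{k+1}=\cK_k+R_0\cL_k$. So $R_0$, followed by the projection onto $\cL_{k+1}$, is a chiral matrix that maps $\cL_k$ onto $\cL_{k+1}$. Lemma~\ref{module}(ii) gives
\[
\mu_{k+1}(\pi)\le\mu_k(\pi^\circ).
\]
Induction on $k$ proves (b). Summing over $k\ge0$ gives $\mu(\pi)-\mu_0(\pi)\le\mu(\pi^\circ)$, which is (c).

\emph{Sufficiency.} Decompose $\cK$ and $\cK^\perp$ into orthogonal factors that carry primes. We first arrange these summands in disjoint sequences $\cF_0,\cF_1,\dots$ with two properties. The first member lies in $\cK$ and the others in $\cK^\perp$. If $\cF_k$ carries $\pi$, then $\cF_{k+1}$ carries $\pi^\circ$.

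Start one sequence at each summand of $\cK$, and treat each class $\{\pi,\pi^\circ\}$ that occurs separately. By (b), the class has at least one sequence. If $\pi$ is equivalent to $\pi^\circ$, append all remaining summands of the class to one sequence. Otherwise, let $h=\mu(\pi)-\mu_0(\pi)$ and $h^\circ=\mu(\pi^\circ)-\mu_0(\pi^\circ)$ count the remaining summands, and name the primes so that $h\ge h^\circ$. Condition (c) says that $h-h^\circ\le\mu_0(\pi^\circ)$. So we can append one copy of $\pi$ to each of $h-h^\circ$ sequences that start with $\pi^\circ$. There remain $h^\circ$ copies of each prime, which we append alternately to one sequence.

For each consecutive pair, the equivalence gives a chiral matrix $T$ that maps $\cF_k$ isometrically onto $\cF_{k+1}$ and vanishes on $\cF_k^\perp$. Let $R_0=\sum(T+T^\dagger)$, summed over all such pairs. Let $R_1$ be a solution in (a), and put
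\[
R=\Pi R_1\Pi+R_0 .
\]
Since $R_0$ is Hermitian and chiral, $R$ is a solution in (a).

By Lemma~\ref{krylov}(ii), the space $\cU$ of this $R$ is a factor. It contains the $e_\ell$, $\ell\in\cS$, so it contains $\cK$. It is therefore invariant under $R_0=R-\Pi R_1\Pi$. For $\xi\in\cF_k$, the vector $R_0\xi$ is $T\xi$ plus a vector in $\cF_{k-1}$, where $\cF_{-1}=0$. By induction, $\cU$ contains every member of every sequence. So $\cU=\bC^N$, and $A$ is Hurwitz by Lemma~\ref{krylov}(i).
\end{proof}

\subsection*{\textbf{Proof of Theorem~\ref{thm4}}}
\begin{proof}
For $\bF=\bC$, Lemma~\ref{known}(ii) shows that pure primes have one mode and are classified by their squeezing parameter. For $\bF=\bR$, one-mode pure states are classified by $z$, and $\pi\mapsto\pi^\circ$ is $z\mapsto-1/z$. A pure state splits into such primes exactly when a real orthogonal matrix diagonalizes $Z$, that is, when $XY=YX$.

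(i) If the state is generated, Lemma~\ref{pure} with $P=I$ shows that each $e_\ell$, $\ell\in\cS$, spans a factor. Equivalently, $Ze_\ell=z_\ell e_\ell$. Now suppose that this holds. The operators $\hat p_\ell-z_\ell\hat q_\ell$ annihilate the state, so with these Lindblad operators condition (a) holds with $R=0$. The core is the span of the $e_\ell$, $\ell\in\cS$, and its primes are the states $z_\ell$. Conditions (b) and (c), which do not depend on the choice of Lindblad operators on $\cS$, are then the conditions stated.

(ii) \emph{Necessity.} A pure reduced state is a tensor factor of the total state. So each of its primes $\pi$ is pure and occurs in the total state. By Theorem~\ref{thm3}(b), some factor $\cF\subseteq\cK$ carries $\pi$ or $\pi^\circ$. By minimality of the core, some $e_\ell$ with $\ell\in\cS$ has a nonzero projection $y\in\bF^N$ onto $\cF$. By Lemma~\ref{pure}, $y$ spans a factor, which must be $\cF$, and its state is determined by any one Lindblad operator at site $\ell$. Thus $\pi$ has one mode, and different classes $\{\pi,\pi^\circ\}$ need different open sites. This proves both lower bounds, and also $XY=YX$ for $\bF=\bR$.

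\emph{Sufficiency.} For $\bF=\bC$, add one open auxiliary mode for each distinct squeezing parameter, in a pure state with that parameter, and apply (i). For $\bF=\bR$, first add $N$ auxiliary modes with graph matrix $-Z^{-1}$, none of them open. This makes $\mu(z)=\mu(-1/z)$ for all $z$. Then add one open auxiliary mode in the state $z$ for each set $\{z,-1/z\}$, and apply (i).
\end{proof}

\end{document}
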